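# Going in Circles and Arriving Anyway: StopGrads, Entropy, and a Case Study on Fluid Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopgrad update need not descend any objective, so training may circle forever. Convergence proofs usually exclude this by exhibiting a unique, attracting target. We prove a guarantee that needs no such target. Consider any evolution equation with an entropy inequality and at most quadratic nonlinearity, and train a deep tanh network on a stopgrad version of its residual by plain SGD. With polynomial width and polynomially many steps, the *ensemble of iterates* satisfies the weak form of the equation and its entropy inequality to any prescribed accuracy. The result covers the three-dimensional Navier–Stokes and Euler equations with arbitrary bounded data, where the covariance of the iterates is the Reynolds stress. It also covers multidimensional hyperbolic systems after shocks form. On any initial time interval where a smooth solution exists, the same ensemble concentrates on it. Finally, we characterize the first-order systems on which stopgrad training converges globally in every affine model containing the solution: they are exactly those with a convex entropy. Without the stopgrad, no nonlinear hyperbolic system has this property.

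## 1 Introduction

A stopgrad lets a network regress on a target built from its own output without differentiating that target. This saves memory but gives up descent, and the iterates may cycle. Shen et al. (2026) characterized the stationary points of such objectives. For flow maps, they also solved the training dynamics exactly, with infinite capacity and in continuous time. They suggested carrying the approach to physics-informed neural networks (PINNs; Raissi et al., 2019), whose losses likewise enforce a differential equation.

The flow map analysis rests on a unique smooth solution that attracts the dynamics. Fluid equations need not have one. Hyperbolic systems form shocks, weak solutions of the Euler equations are not unique, and smoothness cannot be taken for granted in three dimensions. Even smooth flows can amplify errors exponentially in time. What does stopgrad training compute when nothing forces it to converge?

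We show that the iterates, taken together, solve the equation.

★ **We prove a *stopgrad averaging principle*** (§3). Averaged over training, the networks satisfy the weak equation and the entropy inequality up to an error $\delta$. The cost is polynomial in $1/\delta$, the time horizon and the size of the data. We assume nothing about the existence, uniqueness, regularity or stability of a solution.

★ **We obtain global solutions of fluid equations from training** (§4). As $\delta\to0$, the ensembles converge along subsequences to dissipative measure-valued solutions. This is the kind of guarantee known for classical entropy-stable schemes.

★ **We prove convergence up to the first singularity** (§5.1). While a smooth solution exists, the mean squared error of the iterates is $O(\delta)$. Time is sampled uniformly, and the algorithm knows nothing about the solution or its lifespan.

★ **We determine which first-order systems stopgrads can train in every affine model** (§5.2). A convex entropy is necessary and sufficient. The ordinary residual loss fails this test on every nonlinear hyperbolic system.

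## 2 Stopgrads for PDEs: from Residuals to Regression

**Equations.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with $dx$ normalized to mass one. Write $D=[0,1]\times\mathbb T^d$ and $z=(t,x)$. Unmarked norms of functions are $L^2$ norms. We seek $f:D\to\mathbb R^r$ with

$$
\partial_tU(f)+N[f]=0,\qquad U(f(0,\cdot))=U_{\rm in}:=U(f_{\rm in}). \tag{1}
$$

> **Assumption 1.** For some integer $s\ge2$ and some $M\ge1$:
>
> 1. $U=\nabla\psi$, where $\psi\in C^2(\mathbb R^r)$, $0\preceq\nabla^2\psi\preceq MI$, $\psi(0)=0$ and $\nabla\psi(0)=0$.
> 2. $N[V](x)$ is a continuous function of $x$ and of the spatial derivatives of $V$ at $x$ of orders $0,\dots,s$. Moreover, $\|N[V]\|_\infty\le M(1+\|V\|_{C^s}^2)$.
> 3. $\int V\cdot N[V]\,dx\ge0$ for every smooth $V:\mathbb T^d\to\mathbb R^r$.
> 4. $f_{\rm in}$ is measurable and $|f_{\rm in}|\le M$.

The *entropy* is $\eta(V)=V\cdot U(V)-\psi(V)\ge0$. Since $f\cdot\partial_tU(f)=\partial_t\eta(f)$, item 3 says that smooth solutions do not increase $\int\eta(f)\,dx$. A horizon $T\ge 1$ reduces to horizon one by replacing $N$ with $TN$, which multiplies $M$ by $T$.

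The residual of (1), tested against a function $h$, is

$$
\mathcal R(f;h)=\int_D\big(\partial_tU(f)+N[f]\big)\cdot h+\int\big(U(f(0))-U_{\rm in}\big)\cdot h(0)\,dx. \tag{2}
$$

**The objective.** We add a small viscosity $\sigma\in(0,1]$ in time and define

$$
g[f]=\begin{cases}\partial_tU(f)+N[f]-\sigma\partial_t^2f,&0<t<1,\\ U(f)-U_{\rm in}-\sigma\partial_tf,&t=0,\\ \sigma\partial_tf,&t=1.\end{cases}
$$

Let $\mu$ be the sum of $dt\,dx$ on $D$ and $dx$ on each of the faces $t=0$ and $t=1$. Integration by parts gives

$$
\langle g[f],h\rangle_\mu=\mathcal R(f;h)+\sigma\int_D\partial_tf\cdot\partial_th. \tag{3}
$$

We train on

$$
\mathcal L[f]=\tfrac12\,\mathbb E_{z\sim\mu/3}\big|f(z)-\mathrm{SG}\{f(z)-g[f](z)\}\big|^2, \tag{4}
$$

where $\mathrm{SG}$ marks a term held fixed during differentiation. This is the *slim* placement of Shen et al.: every derivative of the network lies inside the stopgrad.

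**The network.** We use a tanh network on fixed random Fourier features, a common PINN architecture (Wang et al., 2021). Set $a=2s+2d+1$. For $i\le m$, draw independent frequencies $\omega_i\sim\mathcal N(0,\sigma^{-2})$ and $\xi_i\sim\rho$, where $\rho(\xi)\propto(1+|\xi|^2)^{-a}$ on $\mathbb Z^d$. For a depth $L\ge1$, define

$$
h_0(z)=m^{-1/2}\big(\cos(\omega_it+\xi_i\cdot x),\ \sin(\omega_it+\xi_i\cdot x)\big)_{i\le m},
$$

$$
h_\ell=m^{-1/2}\tanh(W_\ell h_{\ell-1})\in\mathbb R^m\quad(1\le\ell\le L),\qquad f_\theta=W_{L+1}h_L .
$$

The hidden weights start as independent standard Gaussians, and $W_{L+1}$ starts at zero. All of $\theta=(W_1,\dots,W_{L+1})$ is trained by SGD on (4), without projection or clipping:

$$
\theta_{k+1}=\theta_k-\gamma\,\nabla_\theta f_{\theta_k}(z_k)^\top g[f_{\theta_k}](z_k),\qquad z_k\sim\mu/3\ \text{ independently}. \tag{5}
$$

We write $f_k=f_{\theta_k}$. The average of a quantity $X$ over a run of $n$ steps is $\operatorname{Av}X(f)=\frac1n\sum_{k<n}X(f_k)$.

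## 3 Stopgrad Averaging Principle

For test functions we use the norms $\|\varphi\|_*=\|\varphi\|_{H^1((0,1);H^a(\mathbb T^d))}$ and $\|\zeta\|_{\rm Lip}=\sup|\zeta|+\operatorname{Lip}\zeta$.

> **Theorem 1 (Stopgrad averaging principle).** Fix $d,r,s,L$ and $\varepsilon\in(0,1)$. There are constants $C_1,C_2,C_3\ge1$, depending only on these, with the following property. Suppose Assumption 1 holds, let $\delta\in(0,1)$, and choose
> $$
> \tau=\frac{C_1M^3}{\delta^2},\qquad \sigma=\frac{\delta^8}{C_2M^{20}},\qquad m,n\ge\Big(\frac{2M}{\delta}\Big)^{C_3},\qquad \gamma=\frac{3\tau}{\sigma n}.
> $$
> With probability at least $1-\varepsilon$, the iterates of (5) satisfy
> $$
> \big|\operatorname{Av}\mathcal R(f;\varphi)\big|\le\delta\,\|\varphi\|_*, \tag{6}
> $$
> $$
> \operatorname{Av}\mathcal R(f;\zeta f)\le\delta\,\|\zeta\|_{\rm Lip}, \tag{7}
> $$
> simultaneously for all $\varphi$ with $\|\varphi\|_*<\infty$ and all Lipschitz $\zeta:[0,1]\to[0,\infty)$.

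Inequality (6) is the weak form of (1), with each nonlinear term averaged over the iterates. Inequality (7) contains the entropy inequality. Indeed, for continuous $\chi\ge0$, the choice $\zeta(t)=\int_t^1\chi$ and Lemma 4 give

$$
\int_0^1\chi(t)\operatorname{Av}\Big[\int\eta(f(t))\,dx+\int_0^t\!\!\int f\cdot N[f]\Big]dt\ \le\ \Big(\int_0^1\chi\Big)\int\eta(f_{\rm in})\,dx+2\delta\|\chi\|_\infty . \tag{8}
$$

The proof is in Appendices A and B. It rests on three observations.

- The stopgrad makes the parameters accumulate the residual itself. The entropy inequality keeps this sum of size $O(\sqrt\tau)$ after training time $\tau$, so the average residual is $O(\tau^{-1/2})$. This gives (6).
- With high time frequencies in the input layer, multiplication by $\zeta(t)$ almost commutes with the network's kernel. The same bookkeeping then works for every time weight at once. This gives (7).
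- We compare the network with a kernel model driven by *the network's own residuals*. We never compare two solutions of a nonlinear dynamical system, so no exponential Grönwall factor appears.

**Examples.** Many equations have the form

$$
N[f]=\sum_{j=1}^d\partial_j\nabla\psi_j(f)-B\Delta f,\qquad B\succeq0\ \text{ constant and symmetric}. \tag{9}
$$

Item 3 of Assumption 1 then holds because $f\cdot\partial_j\nabla\psi_j(f)=\partial_j\big(f\cdot\nabla\psi_j(f)-\psi_j(f)\big)$. We set $\psi_0=\psi$ and $\partial_0=\partial_t$.

| Equation | $f$ | $\psi_0$ | $\psi_j$ |
|---|---|---|---|
| Euler, Navier–Stokes | $(u,P)$ | $\frac12\lvert u\rvert^2$ | $u_j(P+\psi_0)$ |
| Incompressible magnetohydrodynamics | $(u,H,P,P')$ | $\frac12(\lvert u\rvert^2+\lvert H\rvert^2)$ | $u_j(P+\psi_0)+H_j(P'-u\cdot H)$ |
| Elastodynamics with uniformly convex stored energy $F$ | $(v,S)$ | $\frac12\lvert v\rvert^2+F^*(S)$ | $-v\cdot Se_j$ |

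*Table 1: Equations covered by Theorem 1. Here $F^*$ is the convex conjugate of $F$, and $P,P'$ enforce the divergence constraints.*

**Connection to learning in games.** Gradient play in a game can cycle while its empirical distribution approaches a correlated form of equilibrium. Testing the dynamics against gradient fields is a known way to prove this (Ahunbay, 2024; see also Cai et al., 2024). Here linear test functionals produce the weak equation, and quadratic ones produce the entropy inequality.

## 4 What the Iterates Solve

Call a run *successful* if (6) and (7) hold. Proofs for this section are in Appendix C.

### 4.1 Navier–Stokes and Euler

Let $\nu\ge0$, and let $u_{\rm in}$ be bounded and divergence-free. The network outputs the velocity $u$ and the modified pressure $P=p-\frac12|u|^2$. Then $U(f)=(u,0)$ and

$$
N[f]=\Big(\operatorname{div}(u\otimes u)+\nabla\big(P+\tfrac12|u|^2\big)-\nu\Delta u,\ \ \operatorname{div}u\Big).
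$$

This is the EMAC form of Charnyi et al. (2017). It satisfies $\int f\cdot N[f]\,dx=\nu\|\nabla u\|^2$ even when $u$ is not divergence-free.

> **Corollary 1 (Navier–Stokes and Euler).** In a successful run, let $\bar u=\operatorname{Av}u$ and $\Sigma=\operatorname{Av}\,(u-\bar u)\otimes(u-\bar u)$. For every smooth divergence-free $\varphi$ with $\varphi(1)=0$, and every smooth scalar $q$,
> $$
> \Big|\int_D\big[\bar u\cdot\partial_t\varphi+(\bar u\otimes\bar u+\Sigma):\nabla\varphi+\nu\,\bar u\cdot\Delta\varphi\big]+\int u_{\rm in}\cdot\varphi(0)\Big|\le\delta\|\varphi\|_*,\qquad \Big|\int_D\bar u\cdot\nabla q\Big|\le\delta\|q\|_* .
> $$
> Any sequence of successful runs with $\delta\to0$ has a subsequence along which $\bar u\rightharpoonup u_\infty$ in $L^2(D)$ and $\operatorname{Av}u\otimes u\rightharpoonup u_\infty\otimes u_\infty+\Sigma_\infty$ as measures. The measure $\Sigma_\infty=\Sigma_\infty(t)\,dt$ is positive semidefinite. The pair $(u_\infty,\Sigma_\infty)$ satisfies the two relations above with $\delta=0$, and for almost every $t$,
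> $$
> \tfrac12\|u_\infty(t)\|^2+\tfrac12\operatorname{tr}\Sigma_\infty(t)(\mathbb T^d)+\nu\int_0^t\|\nabla u_\infty\|^2\le\tfrac12\|u_{\rm in}\|^2 .
> $$

The mean of the iterates therefore solves the Reynolds-averaged equations, and their covariance is the Reynolds stress. For $\nu=0$, the limiting relations are those satisfied by the first two moments of an admissible measure-valued solution (DiPerna and Majda, 1987; Brenier et al., 2011). The cost is uniform in $\nu\in[0,1]$ and does not involve derivatives of $u_{\rm in}$.

### 4.2 Hyperbolic systems

Take $B=0$ in (9), so that the equation is $\sum_{\alpha=0}^d\partial_\alpha\nabla\psi_\alpha(f)=0$. A system of conservation laws with a strictly convex entropy takes this form in its entropy variables (Godunov, 1961; Mock, 1980).

> **Corollary 2 (Hyperbolic systems).** Suppose also that all $\psi_\alpha$ have bounded continuous Hessians and that $\psi_0$ is uniformly convex. Along a subsequence of any sequence of successful runs with $\delta\to0$, the empirical laws of $f_0(z),\dots,f_{n-1}(z)$ converge as Young measures to probability measures $Y_z$ on $\mathbb R^r$. These form a dissipative measure-valued solution:
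> $$
> \int_D\sum_{\alpha=0}^d\langle Y_z,\nabla\psi_\alpha\rangle\cdot\partial_\alpha\varphi+\int U_{\rm in}\cdot\varphi(0)=0,\qquad \int\langle Y_{t,x},\eta\rangle\,dx\le\int\eta(f_{\rm in})\,dx,
> $$
> for all smooth $\varphi$ with $\varphi(1)=0$ and almost every $t$.

**Remark 1.** In gas dynamics, the potentials are smooth, with $\nabla^2\psi_0\succ0$, only on an open convex set of states. They can be modified outside any compact convex subset so that $\psi_0$ is uniformly convex and all Hessians are bounded and Lipschitz (Appendix C). Corollary 2 then describes the original system whenever $Y$ is supported in that subset. Theorem 2 below needs only the smooth solution to stay there.

## 5 Convergence of Stopgrad Training

### 5.1 Convergence up to the first singularity

Assume (9). For $\alpha=0,\dots,d$, define

$$
\eta_\alpha(V|V')=\psi_\alpha(V')-\psi_\alpha(V)-\nabla\psi_\alpha(V)\cdot(V'-V),
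$$

$$
Z_\alpha(V|V')=\nabla\psi_\alpha(V)-\nabla\psi_\alpha(V')-\nabla^2\psi_\alpha(V')(V-V').
$$

The function $\eta_0\ge0$ is the relative entropy of Dafermos (1979) and DiPerna (1979). Let $f^*$ be a smooth solution on $[0,T_*]\times\mathbb T^d$, where $T_*\le1$. Suppose that, for some $\lambda\ge1$,

$$
\sum_{\alpha=0}^d\partial_\alpha f^*(z)\cdot Z_\alpha(V|f^*(z))\ge-\lambda\,\eta_0(V|f^*(z))\qquad\text{for all }V,z. \tag{10}
$$

This is automatic in the main examples. For Navier–Stokes and Euler, put $v=u-u^*$. Then $\eta_0=\frac12|v|^2$ and the left side of (10) is $v\cdot(\nabla u^*)v$, so $\lambda=1+2\|\nabla u^*\|_\infty$ works. If $\psi_0$ is uniformly convex and all Hessians are Lipschitz, Taylor's theorem gives (10) with $\lambda$ proportional to $1+\|f^*\|_{C^1}$.

> **Theorem 2 (Convergence).** Every successful run satisfies
> $$
> \operatorname{Av}\int_0^{T_*}\!\!\int\eta_0(f|f^*)\,dx\,dt\le C\,\delta\,e^{\lambda}\big(1+\|f^*\|_{H^1((0,T_*);H^a)}\big),
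> $$
> where $C$ is an absolute constant.

The proof is in Appendix D. The solution may blow up after $T_*$, inside the training domain, without affecting this bound.

### 5.2 Which equations can be trained with stopgrads?

We now ask when convergence is a property of the equation alone, independent of the model's features. Consider a general first-order system

$$
E[f]:=\sum_{\alpha=0}^dA_\alpha(f)\,\partial_\alpha f=0 .
$$

Assume that the matrices $A_\alpha$ are smooth and globally Lipschitz, and that $A_0$ and $A_0^{-1}$ are bounded. With $e=f(0)-f_{\rm in}$, define the initial residual

$$
E_0[f]=\int_0^1A_0(f_{\rm in}+ye)\,e\,dy .
$$

It equals $U(f(0))-U_{\rm in}$ when $A_0=DU$.

An *affine model* for a smooth solution $f^*$ on $D$ is a family $f_\theta=f^*+\sum_i\theta_i\varphi_i$, with finitely many linearly independent smooth $\varphi_i$. Such a model may resolve time poorly, so we allow a weight $w(t)>0$ in the sampler. The *stopgrad flow* is

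$$
\dot\theta_i=-\int_Dw\,E[f_\theta]\cdot\varphi_i-w(0)\int E_0[f_\theta]\cdot\varphi_i(0)\,dx .
$$

The *gradient flow* descends the usual PINN loss $\frac12\int_Dw|E[f_\theta]|^2+\frac12w(0)\|E_0[f_\theta]\|^2$.

> **Definition 1.** A flow is *robustly convergent* if every smooth solution $f^*$ admits a weight $w\in C^1[0,1]$, with $w>0$ and $w'<0$, under which the flow converges to $f^*$ in every affine model and from every initialization.

> **Theorem 3 (Entropy characterization).**
>
> **(a)** The stopgrad flow is robustly convergent if and only if $A_\alpha=\nabla^2\psi_\alpha$ for some potentials $\psi_0,\dots,\psi_d$ with $\psi_0$ convex.
>
> **(b)** Suppose each $A_0^{-1}A_j$ is everywhere diagonalizable over $\mathbb R$, as it is under the condition in (a). If the gradient flow is robustly convergent, then each $A_0^{-1}A_j$ is constant. The equation is then equivalent to a linear one.

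The proof is in Appendix E. Part (a) gives a design rule: output the entropy variables and use the conservative residual. Together, the two parts show that on every nonlinear system of this form, the stopgrad removes traps that no time weight can remove from the ordinary loss.

## 6 Related work

**Stopgrads and semi-gradients.** Shen et al. (2026) and Nath et al. (2026) prove convergence of functional semi-gradient flow for flow maps. Nath et al. also show that finite steps in function space can diverge. Convergence of on-policy temporal-difference learning with linear models (Tsitsiklis and Van Roy, 1997) and wide networks (Cai et al., 2019) rests on monotonicity toward a fixed point.

The closest earlier work is the Q-PDE method of Cohen et al. (2023), which introduced the update direction in (5) for PDEs. They prove convergence of the infinite-width limit of a one-hidden-layer network, for a Lipschitz, strongly monotone operator with an $H^2$ solution. Theorem 1 requires neither monotonicity nor a solution, and gives polynomial bounds for finite networks and SGD.

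**Training of PINNs.** Global convergence is known for linear equations (Jiang et al., 2023) and for a class of nonlinear ones (Sirignano et al., 2026). Zhao and Luo (2025) prove convergence to critical points for nonlinear equations. Bonfanti et al. (2024) show that the tangent kernel of a nonlinear residual changes during training. A stopgrad avoids this difficulty, because only the kernel of the network enters.

Decaying time weights appear in causal training (Wang et al., 2024). Exponential weights also underlie convexification (Klibanov and Li, 2021), where the weight depends on a bounded set of candidates. Theorem 3(b) shows that such dependence is unavoidable for the usual loss on nonlinear hyperbolic systems. We know of no published training guarantee for three-dimensional Euler or Navier–Stokes, or for multidimensional systems, beyond the lifespan of smooth solutions.

**Measure-valued solutions.** These were introduced by DiPerna (1985) and DiPerna and Majda (1987). Brenier et al. (2011) and Demoulini et al. (2012) proved weak–strong uniqueness for them, and Theorem 2 uses the same relative entropy method. Fjordholm et al. (2017) compute such solutions by running an entropy-stable scheme on randomized data. Our ensemble comes from a single training run. The stability of Galerkin methods in entropy variables is due to Hughes et al. (1986).

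## 7 Discussion

Failure to converge need not mean failure to learn. A stopgrad update accumulates the residual, so slow growth of the parameters forces the average residual to vanish, and an entropy inequality supplies that slow growth. While a smooth solution exists, the iterates concentrate on it. Afterwards, their fluctuations become part of a measure-valued solution.

**Limitations.** The analysis is in the lazy regime, where hidden features move little. The polynomial exponents are large and may grow with dimension and depth. We use periodic domains, quadratic growth and a high-frequency time embedding. The entropy inequality is integrated in space. After a singularity, measure-valued solutions need not be unique, and we do not claim that an individual iterate is close to a weak solution. Theorem 3(b) concerns worst-case affine models and gives no lower bound for wide PINNs. We report no experiments.

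## References

- M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv preprint, 2024.
- A. Bonfanti, G. Bruno, C. Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. arXiv:2402.03864, 2024.
- Y. Brenier, C. De Lellis, L. Székelyhidi. Weak-strong uniqueness for measure-valued solutions. *Comm. Math. Phys.* 305, 2011.
- Q. Cai, Z. Yang, J. D. Lee, Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.
- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. *NeurIPS*, 2024.
- S. Charnyi, T. Heister, M. Olshanskii, L. Rebholz. On conservation laws of Navier–Stokes Galerkin discretizations. *J. Comput. Phys.* 337, 2017.
- S. N. Cohen, D. Jiang, J. Sirignano. Neural Q-learning for solving PDEs. *JMLR* 24, 2023.
- C. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.* 70, 1979.
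- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- S. Demoulini, D. Stuart, A. Tzavaras. Weak-strong uniqueness of dissipative measure-valued solutions for polyconvex elastodynamics. *Arch. Ration. Mech. Anal.* 205, 2012.
- R. DiPerna. Uniqueness of solutions to hyperbolic conservation laws. *Indiana Univ. Math. J.* 28, 1979.
- R. DiPerna. Measure-valued solutions to conservation laws. *Arch. Ration. Mech. Anal.* 88, 1985.
- R. DiPerna, A. Majda. Oscillations and concentrations in weak solutions of the incompressible fluid equations. *Comm. Math. Phys.* 108, 1987.
- U. Fjordholm, R. Käppeli, S. Mishra, E. Tadmor. Construction of approximate entropy measure-valued solutions for hyperbolic systems of conservation laws. *Found. Comput. Math.* 17, 2017.
- K. Friedrichs. The identity of weak and strong extensions of differential operators. *Trans. Amer. Math. Soc.* 55, 1944.
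- S. Godunov. An interesting class of quasilinear systems. *Dokl. Akad. Nauk SSSR* 139, 1961.
- T. Hughes, L. Franca, M. Mallet. A new finite element formulation for computational fluid dynamics: I. *Comput. Methods Appl. Mech. Engrg.* 54, 1986.
- D. Jiang, J. Sirignano, S. N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000, 2023.
- M. Klibanov, J. Li. *Inverse Problems and Carleman Estimates.* De Gruyter, 2021.
- M. Mock. Systems of conservation laws of mixed type. *J. Differential Equations* 37, 1980.
- I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
- M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
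- J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.
- S. Wang, S. Sankaran, P. Perdikaris. Respecting causality for training physics-informed neural networks. *Comput. Methods Appl. Mech. Engrg.* 421, 2024.
- S. Wang, H. Wang, P. Perdikaris. On the eigenvector bias of Fourier feature networks. *Comput. Methods Appl. Mech. Engrg.* 384, 2021.
- W. Zhao, T. Luo. Convergence guarantees for gradient-based training of neural PDE solvers. arXiv:2505.14002, 2025.

## Appendix A. The network and its kernel

In Appendices A and B, $C$ depends only on $d,r,s,L,\varepsilon$. Put $b=a-d=2s+d+1$. Then $\rho$ has a finite moment of order $2b$, and $H^b(D)$ is an algebra embedded in $C^{2s}(D)$.

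Let $\kappa(x)=\mathbb E\cos(\xi\cdot x)$ and

$$
K_0(z,z')=\mathbb E\,h_0(z)\cdot h_0(z')=e^{-(t-t')^2/2\sigma^2}\kappa(x-x').
$$

Define $K_\ell(z,z')=\mathbb E\tanh X(z)\tanh X(z')$, where $X$ is a centered Gaussian process with covariance $K_{\ell-1}$. Set $K=K_L$. The following expansion is the dual-activation calculus of Daniely et al. (2016).

> **Lemma 1.** We have $K=\sum_{j\ge1}c_jK_0^j$. The coefficients $c_j\ge0$ depend only on $L$, and they satisfy $c_1>0$ and $\sum_jc_jj^q<\infty$ for every $q$.

*Proof.* By induction, each $K_\ell(z,z)$ is a positive constant. If Gaussians $X,X'$ have variance $v$ and correlation $y$, then $\mathbb E\tanh X\tanh X'=\sum_j\alpha_j^2y^j$, where the $\alpha_j$ are the Hermite coefficients of $\tanh(\sqrt v\,\cdot)$. Since tanh is odd and increasing, $\alpha_0=0$ and $\alpha_1>0$. Since its derivatives are bounded, $\sum_j\alpha_j^2j^q<\infty$ for all $q$.

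After normalization, this series is the generating function of a positive integer random variable with all moments and positive mass at $1$. That class of generating functions is closed under composition. ∎

Write $h_W$ for the last hidden layer under hidden weights $W=(W_1,\dots,W_L)$. Let $\mathcal B$ be the Frobenius ball of radius $m^{-1/4}$ about the initial hidden weights.

> **Lemma 2 (Finite width).** If $m\ge(2/\sigma)^C$, then with probability at least $1-\varepsilon/2$, for all $W,W'\in\mathcal B$ and $z'\in D$,
> $$
> |h_W(z')|\le1,\qquad \|\nabla_Wh_W(z')\|_{\rm op}\le Cm^{-1/2},\qquad \big\|h_W(\cdot)\cdot h_{W'}(z')-K(\cdot,z')\big\|_{C^s(D)}\le m^{-1/5}.
> $$

*Proof.* Let $Q$ denote any quantity bounded by $(2\sigma^{-1}\log m)^C$. We divide the failure probability among the $O(L)$ events below. Norms of vector-valued functions are $\ell^2$ sums over coordinates. We use the standard composition estimate for scalar functions,

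$$
\|\tanh y-\tanh y'\|_{H^b}\le C\big(1+\|y\|_{H^b}+\|y'\|_{H^b}\big)^b\,\|y-y'\|_{H^b}. \tag{11}
$$

*Sizes at initialization.* Markov's inequality gives $\|h_0\|_{H^b}\le Q$. Given the earlier layers, the coordinates $y_{\ell,i}$ of $y_\ell=W_\ell h_{\ell-1}$ are independent centered Gaussian elements of $H^b$, each with second moment $\|h_{\ell-1}\|_{H^b}^2$. Gaussian concentration and a union bound give

$$
\max_i\|y_{\ell,i}\|_{H^b}\le C\sqrt{\log m}\,\|h_{\ell-1}\|_{H^b}.
$$

By (11) and induction, all $\|y_{\ell,i}\|_{H^b}$ and $\|h_\ell\|_{H^b}$ are at most $Q$. The Gaussian matrices also satisfy $\|W_\ell\|_{\rm op}\le C\sqrt m$.

*The kernel at initialization.* Let $\hat K_\ell(z,z')=h_\ell(z)\cdot h_\ell(z')$. The kernel $\hat K_0$ is an average of $m$ independent functions of $z-z'$, each with second moment at most $Q$ in $H^b([-1,1]\times\mathbb T^d)$. For $\ell\ge1$, the kernel $\hat K_\ell$ is an average of $m$ conditionally independent elements of the Hilbert space $H^b\otimes H^b$, again with second moment at most $Q$. By Chebyshev's inequality and Sobolev embedding, each $\hat K_\ell$ is uniformly within $Qm^{-1/2}$ of its conditional mean.

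For $\ell\ge1$, that mean is the Gaussian expectation defining $K_\ell$, with $\hat K_{\ell-1}$ in place of $K_{\ell-1}$. The Gaussian expectation of a function with bounded second derivatives is Lipschitz in the covariance. Induction therefore gives $\|\hat K_L-K\|_\infty\le Qm^{-1/2}$.

Both kernels have $C^{2s}$ norm at most $Q$ in their first argument. The interpolation inequality $\|v\|_{C^s}^2\le C\|v\|_\infty\|v\|_{C^{2s}}$ bounds their $C^s$ distance by $Qm^{-1/4}$.

*Moving the weights.* For $W\in\mathcal B$, let $e_\ell$ be the $H^b$ norm of the change in $y_\ell$. Then $e_1\le Qm^{-1/4}$. If $e_\ell\le1$, estimate (11) bounds the change in $h_\ell$ by $Qm^{-1/2}e_\ell$. Hence $e_{\ell+1}\le Qe_\ell+Qm^{-1/4}$. For large $m$, induction gives $\|h_W-h_L\|_{H^b}\le Qm^{-3/4}$. The third claim follows once $Qm^{-1/4}\le m^{-1/5}$.

The first claim holds because $|\tanh|\le1$. The second follows by induction from the differential inequality

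$$
|dh_\ell|\le m^{-1/2}\|dW_\ell\|_F+C|dh_{\ell-1}|.\qquad ∎
$$

We next construct a square root of $K$. Let $G_j$ be the centered Gaussian density on $\mathbb R$ with variance $\sigma^2/(2j)$. Let $S_j$ be the Fourier multiplier in $x$ with symbol $\big(c_j\sqrt{2\pi/j}\;\rho^{*j}(\xi)\big)^{1/2}$, where $\rho^{*j}$ is the $j$-fold convolution. Define

$$
\mathcal H=\bigoplus_{j\ge1}L^2(\mathbb R\times\mathbb T^d;\mathbb R^r),\qquad J\vartheta=\sum_{j\ge1}S_j(G_j*_t\vartheta_j).
$$

Let $\Phi(z)$ be the sequence of scalar integral kernels of $J$ at $z$. The Fourier coefficients of $\kappa^j$ are $\rho^{*j}$, and $G_j*G_j(t)=\sigma^{-1}\sqrt{j/2\pi}\,e^{-jt^2/2\sigma^2}$. Lemma 1 therefore gives, for $v\in\mathbb R^r$,

$$
\langle v\Phi(z),\vartheta\rangle_{\mathcal H}=v\cdot J\vartheta(z),\qquad J(v\Phi(z))=\sigma^{-1}K(\cdot,z)\,v,\qquad \|v\Phi(z)\|_{\mathcal H}\le\sigma^{-1/2}|v| . \tag{12}
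$$

We extend time weights $\zeta$ to $\mathbb R$ by their endpoint values. For functions $c$ on $D$, put $|c|_\sigma=\sigma^{-1}\|c\|+\|\partial_tc\|$.

> **Lemma 3 (Square root of the kernel).**
>
> **(i)** $\|J\vartheta\|_{L^2_tC^s_x}\le C\|\vartheta\|_{\mathcal H}$ and $\|J\vartheta\|_{C^s(D)}\le C\sigma^{-s-1}\|\vartheta\|_{\mathcal H}$.
>
> **(ii)** $|J(\zeta\vartheta)-\zeta J\vartheta|_\sigma\le C\operatorname{Lip}(\zeta)\,\|\vartheta\|_{\mathcal H}$.
>
> **(iii)** For each $\varphi$ there is $\vartheta^\varphi\in\mathcal H$ with $\|\vartheta^\varphi\|_{\mathcal H}+|J\vartheta^\varphi-\varphi|_\sigma\le C\|\varphi\|_*$.

*Proof.* The moment bound on $\rho$ gives

$$
\|S_j\|_{L^2\to H^b}^2\le Cc_j\sum_\xi\rho^{*j}(\xi)(1+|\xi|^2)^b\le Cc_jj^{2b}.
$$

By Lemma 1 and Cauchy–Schwarz in $j$, it suffices in (i) and (ii) to bound each time convolution with a constant polynomial in $j$.

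(i) Use $\|G_j\|_{L^1}=1$, the bound $\|G_j^{(i)}\|_{L^2}\le C(\sqrt j/\sigma)^{i+1/2}$ for $i\le s$, and Sobolev embedding in $x$.

(ii) This is the commutator estimate of Friedrichs (1944). The $j$th commutator is

$$
\int G_j(t-t')\,\big(\zeta(t')-\zeta(t)\big)\,\vartheta_j(t')\,dt' .
$$

Since $\int|t|G_j\le\sigma$, Young's inequality bounds its norm by $\sigma\operatorname{Lip}(\zeta)\|\vartheta_j\|$. Since $\int|t||G_j'|=\int G_j=1$, its time derivative has norm at most $2\operatorname{Lip}(\zeta)\|\vartheta_j\|$.

(iii) Extend $\varphi$ boundedly to $H^1(\mathbb R;H^a)$ and set $\vartheta^\varphi=(S_1^{-1}\varphi,0,0,\dots)$. The map $S_1^{-1}:H^a\to L^2$ is bounded because $c_1>0$. Then $J\vartheta^\varphi=G_1*_t\varphi$, and

$$
\|G_1*_t\varphi-\varphi\|\le\sigma\|\partial_t\varphi\|,\qquad \|\partial_t(G_1*_t\varphi-\varphi)\|\le2\|\partial_t\varphi\|.\qquad ∎
$$

## Appendix B. Proof of Theorem 1

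Define

$$
\mathcal D[f]=\sigma\|\partial_tf\|^2+\frac1{2M}\|U(f(0))-U_{\rm in}\|^2 .
$$

> **Lemma 4 (Entropy estimates).** For smooth $f$, Lipschitz $\zeta\ge0$, and $c$ with $|c|_\sigma<\infty$,
> $$
> \mathcal R(f;\zeta f)\ge\int_D\big(-\zeta'\eta(f)+\zeta f\cdot N[f]\big)-\zeta(0)\int\eta(f_{\rm in})+\frac{\zeta(0)}{2M}\|U(f(0))-U_{\rm in}\|^2, \tag{13}
> $$
> $$
> \langle g[f],f\rangle_\mu\ge\mathcal D[f]-M^3, \tag{14}
> $$
> $$
> |\langle g[f],c\rangle_\mu|\le CM\sqrt\sigma\,|c|_\sigma\big(1+\mathcal D[f]^{1/2}+\|f\|^2_{L^2_tC^s_x}\big). \tag{15}
> $$

*Proof.* Integrate $\zeta f\cdot\partial_tU(f)=\zeta\,\partial_t\eta(f)$ by parts. The term at $t=1$ is nonnegative. With $V=f(0,x)$, the coefficient of $\zeta(0)$ in (2) is

$$
(U(V)-U_{\rm in})\cdot V-\eta(V)=\big[\psi(V)-\psi(f_{\rm in})-U_{\rm in}\cdot(V-f_{\rm in})\big]-\eta(f_{\rm in}).
$$

Since $\psi$ is convex with $M$-Lipschitz gradient, the bracket is at least $|U(V)-U_{\rm in}|^2/(2M)$. This proves (13).

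For (14), take $\zeta=1$. Then use (3), item 3 of Assumption 1, and $\eta(f_{\rm in})\le M^3$.

For (15), note that

$$
\sup_t\|c(t)\|^2\le\|c\|^2+2\|c\|\|\partial_tc\|\le3\sigma|c|_\sigma^2 .
$$

The two terms of (3) containing $\partial_tf$ are together at most $(M+1)\sigma\|\partial_tf\|\,|c|_\sigma$ in absolute value. The other two are together at most

$$
\sqrt{3\sigma}\,|c|_\sigma\Big(M+M\|f\|^2_{L^2_tC^s_x}+\|U(f(0))-U_{\rm in}\|\Big).
$$

The definition of $\mathcal D$ now gives (15). ∎

**Proof of Theorem 1.** Condition on an initialization satisfying Lemma 2. Put

$$
\beta=\frac\tau n=\frac{\gamma\sigma}3,\qquad R^2=2M^3\tau+5,\qquad g_k=g[f_k](z_k).
$$

Using the residuals of the actual network, define

$$
\vartheta_0=0,\qquad \vartheta_{k+1}=\vartheta_k-\beta X_k,\qquad X_k=3g_k\Phi(z_k).
$$

Let $k_*$ be the smaller of $n$ and the first $k$ with $\|\vartheta_k\|_{\mathcal H}>R$.

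By Lemma 3(i) and Assumption 1, there is a number $\Gamma=CM^2\sigma^{-2s-2}R^2\ge1$ such that $\|g[f]\|_\infty\le\Gamma$ whenever $\|f-J\vartheta\|_{C^s}\le1$ and $\|\vartheta\|_{\mathcal H}\le R$. The quantities $R$, $\Gamma$ and $\gamma n=3\tau/\sigma$ are polynomial in $M/\delta$ and do not depend on $m$ or $n$. Every largeness condition on $m$ and $n$ below is therefore met by a suitable $C_3$.

*Step 1 (The network follows the kernel model).* We claim that for $k<k_*$, the hidden weights $W^{(k)}$ lie in $\mathcal B$ and

$$
\|f_k-J\vartheta_k\|_{C^s}\le\frac1{3\Gamma\tau},\qquad \|g[f_k]\|_\infty\le\Gamma . \tag{16}
$$

Suppose the claim holds at all earlier steps. Through step $k$, the readout has norm at most $\gamma n\Gamma$. By Lemma 2, the hidden weights have moved by at most $C(\gamma n\Gamma)^2m^{-1/2}$, which is at most $m^{-1/4}$ for large $m$.

The readout update and (12) give

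$$
f_k(z)=-\gamma\sum_{i<k}\big(h_{W^{(k)}}(z)\cdot h_{W^{(i)}}(z_i)\big)\,g_i,\qquad J\vartheta_k(z)=-\gamma\sum_{i<k}K(z,z_i)\,g_i .
$$

By Lemma 2, their $C^s$ distance is at most $C\gamma n\Gamma m^{-1/5}$. This proves the first bound in (16) for large $m$. The second follows from the choice of $\Gamma$.

*Step 2 (Sampling noise).* Let $\bar X_k$ be the conditional mean of $X_k$ given the past. By (12),

$$
\langle\bar X_k,\vartheta\rangle_{\mathcal H}=\langle g[f_k],J\vartheta\rangle_\mu .
$$

For $k<k_*$ we have $\|X_k\|_{\mathcal H}\le3\Gamma\sigma^{-1/2}$. Consider

$$
\beta\sum_{k<k_*}(X_k-\bar X_k),\qquad \zeta\mapsto\beta\sum_{k<k_*}\langle X_k-\bar X_k,\zeta\vartheta_k\rangle_{\mathcal H}.
$$

These are stopped martingales in the Hilbert spaces $\mathcal H$ and $H^1(0,1)^*$, respectively. Since $H^1(0,1)$ embeds in $L^\infty$, their increments have norm at most $C\beta\Gamma R\sigma^{-1/2}$. Their second moments are thus at most $C\tau^2\Gamma^2R^2/(\sigma n)$.

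For large $n$, both have norm at most $\frac12$ with probability at least $1-\varepsilon/2$. Also $\beta^2\sum_{k<k_*}\|X_k\|_{\mathcal H}^2\le1$ for large $n$. We work on this event from now on.

*Step 3 (A quadratic inequality for every time weight).* Let $\zeta\ge0$ with $\|\zeta\|_{\rm Lip}\le1$, so that $\|\zeta\|_{H^1(0,1)}\le1$. Sum over $k<k_*$ the identity

$$
\tfrac12\langle\zeta\vartheta_{k+1},\vartheta_{k+1}\rangle-\tfrac12\langle\zeta\vartheta_k,\vartheta_k\rangle=-\beta\langle X_k,\zeta\vartheta_k\rangle+\tfrac12\beta^2\langle\zeta X_k,X_k\rangle .
$$

By Step 2, replacing $X_k$ by $\bar X_k$ in the linear term and dropping the quadratic term costs at most $1$ in total. Write $J(\zeta\vartheta_k)=\zeta J\vartheta_k+c^{(k)}$. By (16), replacing $\zeta J\vartheta_k$ by $\zeta f_k$ costs at most another $1$. Hence

$$
\tfrac12\langle\zeta\vartheta_{k_*},\vartheta_{k_*}\rangle+\beta\sum_{k<k_*}\big\langle g[f_k],\ \zeta f_k+c^{(k)}\big\rangle_\mu\le2 . \tag{17}
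$$

For $\zeta=1$, the commutators $c^{(k)}$ vanish, and (14) gives

$$
\tfrac12\|\vartheta_{k_*}\|_{\mathcal H}^2+\beta\sum_{k<k_*}\mathcal D[f_k]\le M^3\tau+2 .
$$

Thus $\|\vartheta_{k_*}\|_{\mathcal H}<R$, which forces $k_*=n$. The same inequality gives $\operatorname{Av}\mathcal D[f]\le3M^3\le2R^2$. By (16) and Lemma 3(i), we also have $\|f_k\|_{L^2_tC^s_x}\le CR$ for all $k<n$.

*Step 4 (The entropy inequality).* For general $\zeta$, the first term of (17) is nonnegative. Lemma 3(ii) gives $|c^{(k)}|_\sigma\le CR$. Dividing (17) by $\tau$ and applying (15),

$$
\operatorname{Av}\langle g[f],\zeta f\rangle_\mu\le\frac2\tau+CM\sqrt\sigma R^3 .
$$

By (3) and $\zeta\ge0$,

$$
\mathcal R(f;\zeta f)\le\langle g[f],\zeta f\rangle_\mu+\sigma\|\partial_tf\|\|f\| .
$$

The last term has average at most $C\sqrt\sigma R^2$.

*Step 5 (The weak equation).* Let $\|\varphi\|_*\le1$. Pair $\vartheta_n=-\beta\sum_{k<n}X_k$ with $\vartheta^\varphi$ from Lemma 3(iii). Steps 2 and 3 give

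$$
\big|\operatorname{Av}\langle g[f],J\vartheta^\varphi\rangle_\mu\big|\le\frac{CR}{\tau}.
$$

By (15), replacing $J\vartheta^\varphi$ by $\varphi$ costs at most $CM\sqrt\sigma R^2$. By (3), passing to $\mathcal R(f;\varphi)$ costs at most $\operatorname{Av}\sigma\|\partial_tf\|\le C\sqrt\sigma R$.

*Conclusion.* For test functions of norm at most one, the left sides of (6) and (7) are bounded by $C(R/\tau+M\sqrt\sigma R^3)$. Since $R^2\le7M^3\tau$, this is at most

$$
C\big(C_1^{-1/2}+C_1^{3/2}C_2^{-1/2}\big)\,\delta .
$$

Choose $C_1$ and then $C_2$ to make this at most $\delta$. Finally, choose $C_3$. ∎

## Appendix C. Proofs for Section 4

**Proof of Corollary 1.** Apply (6) to the test functions $(\varphi,0)$ and $(0,q)$, and integrate by parts. The gradient term in $N$ vanishes against divergence-free $\varphi$. Since $\operatorname{Av}u\otimes u=\bar u\otimes\bar u+\Sigma$, the two approximate relations follow.

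Inequality (8) with $\chi=1$ bounds $\operatorname{Av}\|u\|^2$ uniformly in $\delta$. Weak compactness gives the subsequence, and the two relations pass to the limit. For $v\in\mathbb R^d$ and continuous $h\ge0$, Jensen's inequality and weak lower semicontinuity give

$$
\lim\int_Dh\operatorname{Av}(u\cdot v)^2\ge\int_Dh\,(u_\infty\cdot v)^2 .
$$

Thus $\Sigma_\infty\succeq0$.

Now pass to the limit in (8). The energy term converges. The dissipation term is $\nu\int_0^1\zeta\operatorname{Av}\|\nabla u\|^2dt$, and its lower limit is at least the corresponding term for $u_\infty$, again by Jensen's inequality and lower semicontinuity. The resulting inequality holds for every continuous $\chi\ge0$ on $[0,1]$. Hence the time marginal of $\operatorname{tr}\Sigma_\infty$ has a bounded density, and the energy inequality holds almost everywhere. ∎

**Proof of Corollary 2.** Uniform convexity bounds $\eta(V)$ below by a positive multiple of $|V|^2$. By (8), the joint laws of $(z,f_k(z))$, with $z$ and $k$ uniform, have bounded second moments. A subsequence therefore converges weakly to a probability measure, which disintegrates as $dz\,Y_z(dV)$.

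Each $\nabla\psi_\alpha$ grows at most linearly and so is uniformly integrable. After integration by parts, (6) passes to the limit. Since $\eta$ is continuous and nonnegative, lower semicontinuity in (8) gives the entropy inequality. ∎

**Proof of Remark 1.** Let $\mathcal K$ be a compact convex subset of the open state space $O$. Every point outside $\mathcal K$ lies outside some closed ball containing $\mathcal K$. By compactness, finitely many such balls, with centers $V_i$ and radii $R_i$, have intersection $\mathcal K'\subset O$.

Multiply every $\psi_\alpha$ by a cutoff in $C_c^\infty(O)$ that equals one near $\mathcal K'$. Choose a smooth function $h$ that vanishes on $(-\infty,0]$, has $h''>0$ on $(0,\infty)$, and has $h''=1$ on $[1,\infty)$. The convex function $\sum_ih(|V-V_i|-R_i)$ vanishes on $\mathcal K'$ and has bounded second and third derivatives. Its Hessian is uniformly positive definite outside any neighborhood of $\mathcal K'$. Add a large multiple of it to $\psi_0$. Finally, subtract an affine function to normalize $\psi_0$, which does not change the equation. ∎

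## Appendix D. Proof of Theorem 2

> **Lemma 5 (Relative entropy).** Assume (9) and (10), with $\psi_0$ convex. Let $\zeta\ge0$ be Lipschitz, and suppose it vanishes on $[T_*,1]$ if $T_*<1$. For every smooth $f$,
> $$
> \mathcal R\big(f;\zeta(f-f^*)\big)\ge\int_0^{T_*}(-\zeta'-\lambda\zeta)\int\eta_0(f|f^*)\,dx\,dt .
> $$

*Proof.* Put $e=f-f^*$. The chain rule and the symmetry of $\nabla^2\psi_\alpha$ give

$$
e\cdot\partial_\alpha\big(\nabla\psi_\alpha(f)-\nabla\psi_\alpha(f^*)\big)=\partial_\alpha\eta_\alpha(f|f^*)+\partial_\alpha f^*\cdot Z_\alpha(f|f^*). \tag{18}
$$

Subtract the equation for $f^*$ inside (2) and apply (18). The spatial divergences integrate to zero. The viscous term $-\int e\cdot B\Delta e\,dx$ is nonnegative. The terms $Z_\alpha$ are bounded below by (10).

Integrate $\zeta\,\partial_t\eta_0$ by parts. The contribution at $T_*$ is nonnegative. The total contribution at $t=0$ is

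$$
\zeta(0)\int\big[(U(f)-U(f^*))\cdot e-\eta_0(f|f^*)\big]dx=\zeta(0)\int\eta_0(f^*|f)\,dx\ge0.\qquad ∎
$$

**Proof of Theorem 2.** Let $\zeta(t)=(e^{\lambda(T_*-t)}-1)/\lambda$ on $[0,T_*]$, and let $\zeta=0$ afterwards. Then $-\zeta'-\lambda\zeta=1$ on $(0,T_*)$, and $\|\zeta\|_{\rm Lip}\le2e^\lambda$. Average Lemma 5 over the iterates. Apply (7) to $\zeta$, and apply (6) to $\varphi=\zeta f^*$ extended by zero. This gives

$$
\operatorname{Av}\int_0^{T_*}\!\!\int\eta_0(f|f^*)\le\operatorname{Av}\mathcal R(f;\zeta f)-\operatorname{Av}\mathcal R(f;\zeta f^*)\le\delta\big(\|\zeta\|_{\rm Lip}+\|\zeta f^*\|_*\big).
$$

The claim follows from $\|\zeta f^*\|_*\le C\|\zeta\|_{\rm Lip}\|f^*\|_{H^1((0,T_*);H^a)}$. ∎

## Appendix E. Proof of Theorem 3

**(a) Sufficiency.** Since $A_0=\nabla^2\psi_0\succeq0$ has bounded inverse, $\psi_0$ is uniformly convex. The Hessians are Lipschitz, so (10) holds for some $\lambda$.

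Take $w=e^{-(\lambda+1)t}$. The stopgrad flow is $\dot\theta_i=-\mathcal R(f_\theta;w\varphi_i)$. Lemma 5 with $T_*=1$ gives

$$
\theta\cdot\dot\theta=-\mathcal R\big(f_\theta;w(f_\theta-f^*)\big)\le-\int_Dw\,\eta_0(f_\theta|f^*)\le-c_0|\theta|^2 .
$$

Here $c_0>0$ because the $\varphi_i$ are linearly independent. The flow therefore exists for all time and converges exponentially to $\theta=0$.

**(a) Necessity.** Every constant $c\in\mathbb R^r$ is a solution. Let $w$ be its weight. For nonzero $\varphi\in C_c^\infty((0,1)\times\mathbb T^d;\mathbb R^r)$, the stopgrad flow in the model $c+\theta\varphi$ is a scalar autonomous ODE. It can travel from $1$ to $0$ only if its velocity at $1$ is negative. Therefore

$$
I(\varphi):=\int_Dw\,\varphi\cdot\sum_\alpha A_\alpha(c+\varphi)\,\partial_\alpha\varphi\ge0 \tag{19}
$$

for all such $\varphi$, and trivially for $\varphi=0$.

*Step 1 (Fast loops).* Fix $\alpha$, a smooth $2\pi$-periodic curve $\Lambda$ in $\mathbb R^r$, and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Write $x_0=t$. For integers $q$, let $\varphi_q=\chi(t)(\Lambda(qx_\alpha)-c)$. Averaging over the fast variable gives

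$$
\lim_{q\to\infty}\frac{I(\varphi_q)}q=\frac1{2\pi}\int_0^1w\,\chi^2\int_0^{2\pi}(\Lambda-c)\cdot A_\alpha\big(c+\chi(\Lambda-c)\big)\Lambda'\,dy\,dt .
$$

Let $\chi\to1$ pointwise. By (19) and dominated convergence,

$$
\oint_\Lambda(V-c)\cdot A_\alpha(V)\,dV\ge0 .
$$

Reversing the curve gives equality. Hence the one-form $(V-c)\cdot A_\alpha(V)\,dV$ is exact for every $c$.

*Step 2 (Potentials).* Subtract these forms for two values of $c$. Every row of $A_\alpha\,dV$ is then exact, so $A_\alpha=DF_\alpha$ for some map $F_\alpha$. The case $c=0$ shows that

$$
F_\alpha\cdot dV=d(V\cdot F_\alpha)-V\cdot A_\alpha\,dV
$$

is exact. Thus $F_\alpha=\nabla\psi_\alpha$ and $A_\alpha=\nabla^2\psi_\alpha$.

*Step 3 (Convexity).* Fix $V$ and take $\varphi=\chi(t)(V-c)$. Identity (18) does not use convexity, and it gives

$$
I(\varphi)=-\int_0^1w'\,\eta_0(c+\varphi\,|\,c)\,dt .
$$

Letting $\chi\to1$ yields $(w(0)-w(1))\,\eta_0(V|c)\ge0$. Therefore $\psi_0(c)\ge\psi_0(V)+\nabla\psi_0(V)\cdot(c-V)$ for all $V$ and $c$, so $\psi_0$ is convex.

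**(b)** Suppose $A_0^{-1}A_j$ takes different values at two states $V$ and $V'$. At $V$ it has a real eigenbasis. At least one eigenpair $(\omega,v)$ from this basis is not an eigenpair at $V'$. The Lipschitz function

$$
H(\cdot)=\big(A_j(\cdot)-\omega A_0(\cdot)\big)v
$$

therefore satisfies $H(V)=0$ and $H(V')\ne0$.

Take the constant solution $c=2V'-V$ and any admissible weight $w$. Choose $\chi_1,\chi_2\in C_c^\infty(0,1)$ with $\chi_2\not\equiv0$ and $\chi_1=1$ on the support of $\chi_2$. For a large integer $q$, set

$$
\varphi=\chi_1(t)(V-c)+q^{-1/2}\chi_2(t)\sin\big(q(x_j-\omega t)\big)\,v .
$$

In the model $c+\theta\varphi$, the initial residual vanishes. Uniformly on $D$ and for $\theta\in[0,1]$,

$$
E[c+\theta\varphi]=\theta\,q^{1/2}\chi_2(t)\cos\big(q(x_j-\omega t)\big)\,H(c+\theta\varphi)+O(1).
$$

On the support of $\chi_2$, we have $c+\varphi=V+O(q^{-1/2})$ and $c+\frac12\varphi=V'+O(q^{-1/2})$. The loss is therefore $O(1)$ at $\theta=1$, and at least a positive multiple of $q$ at $\theta=\frac12$.

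Gradient flow never increases the loss. For large $q$, the trajectory started at $\theta=1$ cannot cross $\theta=\frac12$, so it does not converge to the solution $\theta=0$. ∎
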